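# Admission to the Factor Zoo: Recursive Tests at the Parametric Rate without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor models are built recursively. A candidate is tested against the factors accepted so far and, if it passes, becomes a control in later tests on the same data. We show that the whole recursion can be run with nearly the precision available for a benchmark fixed in advance. Researchers may mine a public subsample without limit, react to all earlier reports, and choose any nested benchmarks from a library of $p$ factors. A referee who keeps the rest of the $T$ observations sealed can still report every requested pricing error with standardized error $O(\log^3 T\sqrt{\log(pT)/T})$. The benchmarks may contain $T$ factors up to logarithms, and the stochastic discount factor need not be sparse. For traded factors, the covariance matrix is unknown and unrestricted. Non-traded factors are covered under an identification condition. The resulting rule admits only factors with nonzero risk prices and misses no contribution larger than $T^{-1/2}$, up to logarithms. If researchers see all the data, no rule can do better than $T^{-1/4}$.

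Key words: Factor Zoo, Risk Price, Recursive Testing, Data Mining, Post-Selection Inference, Reusable Holdout.

## 1 Introduction

Cochrane (2011) asks which of the many published factors carry independent information about expected returns. Feng, Giglio, and Xiu (2017) argue that a factor should be judged by its risk price given existing factors, and not by its risk premium. They construct a double-selection test and apply it year by year as the library grows. Their results suggest that marginal tests can discipline the zoo in a way that the higher t-statistic hurdle of Harvey et al. (2016) cannot.

Their theorem, however, concerns a fixed number of candidates specified in advance, and it requires that only $o(T^{1/4})$ controls matter. The process they want to discipline has neither feature. Candidates are mined, each benchmark is the outcome of earlier tests on the same returns, and the stochastic discount factor (SDF) may be dense (Kozak et al. (2020)).

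This paper asks how accurate such a recursion can be. The difficulty is circular. A rule that detects standardized pricing errors of size $\epsilon$ may have to admit $s\asymp\epsilon^{-2}$ factors. Selecting $s$ controls from the data can distort the next estimate by $\sqrt{s/T}$. These two quantities balance at $\epsilon=T^{-1/4}$, far above the $T^{-1/2}$ of a single test.

Our main result, Theorem 1, removes the factor $\sqrt s$. We construct a deterministic procedure whose reports are simultaneously accurate to $T^{-1/2}$, up to logarithms, along any adaptively chosen nested sequence of benchmarks. The size of the library and the number of tests enter only through a logarithm. It follows that any sub-Gaussian zoo of traded factors can be reduced, using one sample, to a model with two properties. Each member was truly useful when it entered, and the final model prices every factor in the zoo to nearly parametric precision.

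Two negative results explain the form of the procedure. The usual spanning regression with a fixed hurdle is inconsistent in a recursion, even when the list of candidates is fixed in advance (Proposition 1). And if researchers can see the whole sample, no rule improves on $T^{-1/4}$ (Theorem 2).

The procedure uses a hierarchy of sealed subsamples. Each level audits the level below and records disagreements in a ledger, which is then used to correct later estimates. We prove that the ledger lengths obey bounds that halve from one level to the next. The top ledger stays empty, so the top subsample never influences the researchers, yet every report is close to its estimate.

These are results about rates. Our constants are much too large for monthly samples, and we offer no empirical application. Our target is the risk price relative to the current benchmark. Feng, Giglio, and Xiu target the coefficient given the entire zoo, and nothing here contradicts their theorem.

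Our work is related to three literatures. The first is stepwise selection. Harvey and Liu (2021) and Feng et al. (2026) select factors sequentially, and the latter prove selection consistency. Kozbur (2020) analyzes testing-based forward selection under sparsity and sparse eigenvalue conditions. Pan et al. (2026) and Benhamou et al. (2026) study the evaluation of automatically generated factors and strategies.

The second is post-selection inference. Simultaneous inference over submodels (Berk et al. (2013); Kuchibhotla et al. (2023)) permits arbitrary selection, at the rate $\sqrt{s\log p/T}$ that leads to $T^{-1/4}$. Conditional inference (Tibshirani et al. (2016)) requires a known selection rule, and intervals of this type can have infinite expected length (Kivaranovic and Leeb (2021)).

The third, and closest in technique, is adaptive data analysis (Dwork et al. (2015); Bassily et al. (2016)). For tracking the best of many submitted models, Blum and Hardt (2015) and Hardt (2017) obtain errors $T^{-1/3}$ and $T^{-2/5}$. Steinke and Ullman (2015), Lyu and Talwar (2025), and Gribelyuk et al. (2026) study the sample size needed to answer adaptive questions about means of bounded functions. Even exact answers about means would not directly give our result. A pricing error depends on the inverse of an unknown $s\times s$ matrix, and plugging in an estimated SDF and hedge leaves a bias that can be of order $s/T$. With $s\asymp\epsilon^{-2}$, this route stops at $T^{-1/3}$.

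We borrow several tools. Auditing one sample with another is from Dwork et al. (2015), and counting transcripts is from Blum and Hardt (2015). Updating only after a mistake follows Novikoff (1962) and Hardt and Rothblum (2010). Our series correction of an estimated inverse is in the spirit of Robins et al. (2008) and Kong and Valiant (2018). Our dyadic bound is a relative of the triangular truncation bound of Kwapień and Pełczyński (1970). The two negative results adapt the noise-aggregation attack described by Blum and Hardt (2015).

Section 2 gives the model, the procedure, and the main theorem. Section 3 draws the consequences for admission rules. Section 4 concludes, and the proofs are in the appendix.

## 2 Methodology

### 2.1 Model Setup

The library is a $p\times1$ vector of factors $v_t$, observed for $t=1,\dots,T$. It may be enormous, for instance every strategy expressible by a formula of given length. Write $f_t=(1,v_t^\intercal)^\intercal$, with coordinates $0,\dots,p$ and unit vectors $e_0,\dots,e_p$.

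Pricing is described by an unknown positive semidefinite matrix $\Omega$ with $\Omega_{00}\le1$. A *benchmark* is a set $S\subseteq\{1,\dots,p\}$, and a *candidate* is an index $g\in\{1,\dots,p\}$. Let $m_S$ and $z$ be the residuals of $e_0$ and $e_g$ after projection on $\mathrm{span}\{e_i:i\in S\}$ in the inner product $\Omega$. Define

$$\pi=m_S^\intercal\Omega e_g,\qquad \sigma^2=z^\intercal\Omega z,\qquad \lambda=\pi/\sigma^2,\qquad \vartheta=\pi/\sigma, \tag{1}$$

with $\lambda=\vartheta=0$ when $\sigma=0$. We call $\pi$ the *pricing error*, $\lambda$ the *risk price*, and $\vartheta$ the *contribution* of $g$ given $S$. Since $m_{S\cup\{g\}}=m_S-\lambda z$,

$$m_{S\cup\{g\}}^\intercal\Omega\, m_{S\cup\{g\}}=m_S^\intercal\Omega\, m_S-\vartheta^2. \tag{2}$$

Two choices of $\Omega$ are of interest.

*Traded factors.* Let $v_t$ be excess returns and $\Omega=\mathrm E(f_tf_t^\intercal)$. Then $m_S^\intercal f_t$ is an SDF that prices the benchmark, and $-\lambda$ is the coefficient on the candidate in the enlarged SDF. Let $\alpha$ and $\sigma_\varepsilon^2$ be the intercept and residual variance in the spanning regression of the candidate on the benchmark. If $\mathrm{SR}_S$ is the benchmark's maximal Sharpe ratio, then

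$$\pi=\frac{\alpha}{1+\mathrm{SR}_S^2},\qquad \sigma^2=\sigma_\varepsilon^2+\frac{\alpha^2}{1+\mathrm{SR}_S^2}. \tag{3}$$

On a block of dates, we estimate $\Omega$ by the average of $f_tf_t^\intercal$.

*Non-traded factors.* Let $r_t$ be $n$ test asset returns, $W$ a known positive semidefinite weighting matrix, and $C=\mathrm E(r_tf_t^\intercal)$. Take $\Omega=\frac12(C^\intercal WC+e_0e_0^\intercal)$. Then $\lambda$ is the candidate's slope in the $W$-weighted cross-sectional regression of $\mathrm E(r_t)$ on $\mathrm E(r_tv_{i,t})$, $i\in S\cup\{g\}$. For de-meaned factors this is the second pass on covariances, and choosing $W$ to annihilate constants allows a zero-beta rate. On a block, we form averages $\widehat C_1,\widehat C_2$ from its two halves and replace $C^\intercal WC$ by the symmetric part of $\widehat C_1^\intercal W\widehat C_2$.

A referee holds the sample and makes one block of it public. In round $j$, researchers ask a new question $(g_j,S_j)$ and receive a report. Their strategy may depend in any way on the public block, past reports, independent randomness, and the true distribution. The only restriction is that **benchmarks have at most $s$ members and any two of them are nested.** The run ends if a question repeats or breaks this restriction, so there are at most $p(s+1)$ rounds. Forward selection and backward elimination are each allowed. We write $\pi_j,\sigma_j,\lambda_j,\vartheta_j$ for the quantities (1) in round $j$.

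### 2.2 Challenges with Standard Recursive Tests

The obvious procedure starts from the empty benchmark, runs an OLS spanning regression for each candidate, and admits it when the absolute t-statistic of the intercept exceeds a hurdle $\bar t$. This fails without any strategic behavior.

**Proposition 1.** *Let $\bar t\ge2$ and $\bar t^{\,3}=o(T)$. There is an i.i.d. Gaussian library of traded factors with maximal Sharpe ratio at most one, and a fixed order of testing, such that the last candidate has $1\le\sigma_\varepsilon^2\le2$ and*

$$\mathrm P\left(|\widehat\alpha_{\mathrm{OLS}}-\alpha|\ge \bar t^{\,-3/2}/50\right)\ge\tfrac12-o(1).$$

With $\bar t=3$ the error does not vanish. With a Bonferroni hurdle it cannot vanish faster than a power of $\log T$. The reason is that borderline factors are rejected when they are unlucky. Once the lucky ones are hedged out, a candidate exposed to all of them inherits the accumulated bad luck of the rest. Sealing the data does not help, because the verdicts themselves transmit the noise.

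### 2.3 A Ledger Approach

Fix a failure probability $\delta\le1/2$, and let $\kappa\ge1$ be the moment constant in Assumption A.1. Set

$$K=\lceil\log_2T\rceil+1,\qquad \Lambda=\log(pT/\delta),\qquad \epsilon=2000\,\kappa K^3\sqrt{\Lambda/T},\qquad \tau=\frac{\epsilon}{2K}. \tag{4}$$

Take an integer $s$ with $1\le s\le\epsilon^{-2}$. Put $L=\lceil\log_2s\rceil+1$ and $M_\ell=2^{L-\ell}$, so that $s\le M_1<2s$ and $M_L=1$.

Form disjoint blocks of $T_0=\lfloor T/(K^2+1)\rfloor$ dates. The public block yields an estimate $\widehat\Omega_0$. Each level $\ell=1,\dots,L$ has $K$ sealed blocks, which yield $\widehat\Omega_{\ell1},\dots,\widehat\Omega_{\ell K}$. Each level also has a ledger $\mathcal L_\ell$, an initially empty sequence of pairs (round, sign). The referee answers question $j$ as follows.

(1) *Public estimate.* Let $G_j$ contain the pseudo-inverse of $(\widehat\Omega_0)_{S_jS_j}$ in its $S_j\times S_j$ block and zeros elsewhere. Compute

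$$\widehat m_j=(\mathbb I-G_j\widehat\Omega_0)e_0,\qquad \widehat z_j=(\mathbb I-G_j\widehat\Omega_0)e_{g_j},\qquad \widehat\sigma_j^2=\widehat z_j^\intercal\widehat\Omega_0\widehat z_j.$$

If $\widehat\sigma_j^2\le0$, report $\widehat\pi_j=\widehat\sigma_j=0$ and end the round. Otherwise set $u_j=\widehat z_j/\widehat\sigma_j$ and $\widehat\vartheta_j^{\,0}=u_j^\intercal\widehat\Omega_0\widehat m_j$.

(2) *Sealed estimates.* For each level, compute

$$\widehat\vartheta_j^{\,\ell}=u_j^\intercal\,\widehat\Omega_{\ell K}\,(\mathbb I-G_j\widehat\Omega_{\ell,K-1})\cdots(\mathbb I-G_j\widehat\Omega_{\ell1})\,\widehat m_j. \tag{5}$$

Each factor in the product uses a different block to correct the SDF's mispricing of the benchmark.

(3) *Audit.* Define the similarity of two questions, and the correction implied by ledger $\ell$, as

$$\mathcal K(i,j)=\frac{u_i^\intercal\widehat\Omega_0u_j}{K}\sum_{k=0}^{K-1}\mathbf 1\left\{\left\lfloor\frac{|S_i|}{2^k}\right\rfloor=\left\lfloor\frac{|S_j|}{2^k}\right\rfloor\right\},\qquad c_\ell(j)=\tau\sum_{(i,\varsigma)\in\mathcal L_\ell}\varsigma\,\mathcal K(i,j). \tag{6}$$

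For $\ell=1,\dots,L$ in turn, consider the discrepancy $\widehat\vartheta_j^{\,\ell}-\widehat\vartheta_j^{\,\ell-1}-c_\ell(j)$. While its absolute value exceeds $\tau$, append $j$ and its sign to $\mathcal L_\ell$, and recompute it. If $\mathcal L_\ell$ reaches length $M_\ell$, abort the run.

(4) *Report.* Publish $\widehat\sigma_j$ and $\widehat\pi_j=\widehat\sigma_j\big(\widehat\vartheta_j^{\,0}+\sum_{\ell=1}^Lc_\ell(j)\big)$.

The sealed data affect the reports only through the ledgers. The sum over $k$ in (6) discounts corrections that were learned against benchmarks of a very different size.

### 2.4 Statistical Inference

**Theorem 1.** *Suppose Assumption A.1 in Appendix A.2 holds and $1\le s\le\epsilon^{-2}$. For every strategy of the researchers, with probability at least $1-\delta$, the run is never aborted and, in every round $j$,*

$$|\widehat\pi_j-\pi_j|\le\epsilon\,\widehat\sigma_j,\qquad |\widehat\sigma_j^2-\sigma_j^2|\le K^{-2}\,\widehat\sigma_j^2.$$

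The intervals $\widehat\pi_j\pm\epsilon\widehat\sigma_j$ therefore cover simultaneously, and they test all the hypotheses $\lambda_j=0$ with familywise error at most $\delta$. When $\widehat\sigma_j>0$, the estimate $\widehat\lambda_j=\widehat\pi_j/\widehat\sigma_j^2$ satisfies $|\widehat\lambda_j-\lambda_j|\le\epsilon/\widehat\sigma_j+K^{-2}|\lambda_j|$.

With the benchmark fixed at the empty set, the problem includes estimating $p$ Gaussian means in the maximum norm, which costs $\sqrt{\log p/T}$. For $p\ge T$ and fixed $\delta$ and $\kappa$, Theorem 1 is thus optimal up to a factor of order $\log^3T$.

The next result gives primitive conditions.

**Proposition 2.** *Suppose the observations are i.i.d., and every nonzero affine combination $X$ of the variables observed at one date satisfies $\mathrm E\exp\{X^2/(\kappa_0^2\mathrm EX^2)\}\le2$.*

*(a) For traded factors, Assumption A.1 holds for every $s$, with $\kappa$ an absolute multiple of $\kappa_0^2$.*

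*(b) For non-traded factors, suppose $\Sigma_W=W^{1/2}\mathrm E(r_tr_t^\intercal)W^{1/2}$ has norm at most one and trace at most $T_0$. Suppose also that, for some $\phi\in(0,1]$,*

$$\|W^{1/2}\mathrm E(r_tv_t^\intercal)c\|^2\ge\phi\,\mathrm E(c^\intercal v_t)^2$$

*whenever $c$ has at most $3s$ nonzero entries. Then Assumption A.1 holds with $\kappa$ an absolute multiple of $\kappa_0^4/\phi$.*

Part (a) covers every Gaussian library, including singular ones, with the same $\kappa$. The condition in (b) says that the test assets mimic combinations of factors reasonably well. It excludes weak non-traded factors, as the sparse eigenvalue condition of Feng, Giglio, and Xiu does. Neither part requires any model to be correctly specified or sparse.

For stationary $\beta$-mixing data, one can keep every $d$th date. The retained sample is within total variation $T\beta(d)/d$ of an i.i.d. one (Yu (1994)), so geometric mixing costs only further logarithms.

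## 3 Implications for the Zoo

### 3.1 Which Factors Should Be Admitted?

An *admission rule* starts from the empty benchmark. It either rejects each proposal, or adds it to the benchmark and announces a sign. The rule has *resolution* $\epsilon'$ at level $\delta$ if, for every distribution in the class considered and every strategy, the following hold with probability at least $1-\delta$:

- Every proposal with $|\vartheta_j|\ge\epsilon'$ is admitted.
- Every admitted proposal has a nonzero risk price with the announced sign.

**Corollary 1.** *Under the assumptions of Theorem 1 with $s=\lfloor\epsilon^{-2}\rfloor$, admit a proposal when $|\widehat\pi_j|>3\epsilon\widehat\sigma_j$, and announce the sign of $\widehat\pi_j$. This rule has resolution $5\epsilon$ at level $\delta$. On the same event, every admitted factor has $|\vartheta_j|>\epsilon$, and fewer than $\epsilon^{-2}$ factors are admitted. If the library is presented until all its members have been rejected against the current benchmark, then all $p$ factors have $|\vartheta|<5\epsilon$ given the final model.*

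The bound on the number of admissions holds whether or not the SDF is sparse. A count of accepted factors that stops growing with the library is therefore not, by itself, evidence of sparsity.

### 3.2 Can a Higher Hurdle Replace a Sealed Sample?

Now let the researchers' strategy depend on the entire sample. The referee still sees the entire sample and the whole library.

**Theorem 2.** *Consider i.i.d. Gaussian libraries of at most $12\sqrt T$ traded factors with maximal Sharpe ratio at most one. If researchers see all the data, then for large $T$ no admission rule, even a randomized one, has resolution $T^{-1/4}/40$ at level $1/4$.*

The exponent is sharp, since the simultaneous bound $\sqrt{s\log p/T}$ with $s\asymp\epsilon^{-2}$ gives resolution $T^{-1/4}$ up to logarithms. In units of t-statistics, the worst-case hurdle for marginal tests must grow like $T^{1/4}$ when the data are open. With a sealed sample it need only grow polylogarithmically.

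## 4 Conclusion

Marginal testing can discipline the factor zoo without sparsity and without restricting how researchers mine the public data. It requires sealed data and estimates that correct for earlier verdicts. With both, a benchmark that the research process has itself produced costs only logarithmic factors relative to one fixed in advance. We leave open practical constants, weak non-traded factors, and benchmarks that are reselected freely in every round.

## Appendix A Technical Details

### A.1 Notation

We write $\|X\|_w=(\mathrm E|X|^w)^{1/w}$ and $\|x\|_\Omega=(x^\intercal\Omega x)^{1/2}$. The symbol $\lesssim$ hides an absolute constant. A *small space* consists of all vectors supported on $\{0\}\cup H$, for some $H\subseteq\{1,\dots,p\}$ with $|H|\le3s$.

Put $\eta=\kappa\sqrt{\Lambda/T_0}$ and $\rho=72\eta\sqrt s$. The condition $1\le s\le\epsilon^{-2}$ implies $T\ge2000^2K^6s$. Hence $s<T\le2^{K-1}$, $L\le K$, and $T_0\ge T/(4K^2)$. It follows that $\eta\le\epsilon/(1000K^2)$ and

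$$K\eta\le\tau/500,\qquad \rho\le1/(2K^2),\qquad 14s\Lambda\le T_0,\qquad 2^{-K}\le\eta. \tag{A.1}$$

A *list* $Q$ is a sequence of at most $2s$ triples $(g_i,S_i,\varsigma_i)$, repetitions allowed, with $\varsigma_i=\pm1$, $\widehat\sigma_i>0$, and pairwise nested benchmarks of size at most $s$. Every ledger defines a list. We write $|Q|$ for its length and set

$$\|Q\|^2=\sum_{i,i'}\varsigma_i\varsigma_{i'}\mathcal K(i,i'),\qquad D_\ell(Q)=\sum_i\varsigma_i\big(\widehat\vartheta_i^{\,\ell}-\pi_i/\widehat\sigma_i\big).$$

### A.2 Technical Assumptions

**Assumption A.1** (Block Moments). *The blocks are independent. Each block estimate $\widehat\Omega$ is symmetric and satisfies*

$$\|x^\intercal(\widehat\Omega-\Omega)x\|_w\le\kappa\sqrt{w/T_0}\,\|x\|_\Omega^2$$

*for every $2\le w\le T_0$ and every fixed $x$ in a small space.*

Apply this to $cx\pm y/c$ and optimize over $c>0$. For $x,y$ in a common small space, we obtain

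$$\|x^\intercal(\widehat\Omega-\Omega)y\|_w\le\kappa\sqrt{w/T_0}\,\|x\|_\Omega\|y\|_\Omega. \tag{A.2}$$

In particular, almost surely, every block estimate restricted to a small space annihilates the vectors with $\|x\|_\Omega=0$. We identify such vectors with zero.

### A.3 Proof of Main Theorems

*Proof of Theorem 1.* We use the event $\mathcal E$ of Lemma 1 and the bounds of Lemma 3, both in Appendix A.4.

*Step 1: a long ledger implies a large error.* Let $Q$ be ledger $\ell$ at any time, with entries $i=1,\dots,M$. By the audit rule, entry $i$ satisfies

$$\varsigma_i\big(\widehat\vartheta_i^{\,\ell}-\widehat\vartheta_i^{\,\ell-1}\big)>\tau+\tau\sum_{i'<i}\varsigma_i\varsigma_{i'}\mathcal K(i',i).$$

Summing over $i$ and using $\mathcal K(i,i)=1$ gives

$$D_\ell(Q)-D_{\ell-1}(Q)\ge\frac\tau2\big(M+\|Q\|^2\big). \tag{A.3}$$

*Step 2: each level has few ways to affect the run.* Fix $\ell\ge1$. Condition on the researchers' randomness and on all blocks outside level $\ell$. The estimates $\widehat\vartheta_j^{\,\ell}$ are used only to decide the entries of $\mathcal L_\ell$ and $\mathcal L_{\ell+1}$, where $\mathcal L_{L+1}$ is understood to be empty.

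A *script* is a pair of sequences of (round, sign) pairs, each of length at most $M_\ell$. There are at most $pT$ rounds, so the number of scripts is at most

$$(2pT+1)^{2M_\ell}\le\exp(4M_\ell\Lambda).$$

To *replay* a script, run the interaction with the audits of these two ledgers replaced by copying the script's entries for the current round. The other rules, including aborting, are unchanged. A replay does not use level $\ell$. By induction on rounds, replaying the actual final contents of the two ledgers reproduces the actual run.

Apply Lemma 3(b), with $w=7M_\ell\Lambda$, to the final ledgers $\ell$ and $\ell+1$ of every replay. This $w$ is permitted by (A.1). A union bound over scripts and levels has total probability at most $2K^2\exp(-3\Lambda)\le\delta/3$. On $\mathcal E$ and outside this exceptional event, the actual final ledgers satisfy

$$|D_\ell(Q)|\le96K\eta\sqrt{M_\ell}\,\|Q\|+\eta|Q|,\qquad Q\in\{\mathcal L_\ell,\mathcal L_{\ell+1}\},\quad 1\le\ell\le L. \tag{A.4}$$

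*Step 3: no ledger fills.* Suppose $Q=\mathcal L_\ell$ reaches length $M=M_\ell$. Then both $|D_\ell(Q)|$ and $|D_{\ell-1}(Q)|$ are at most

$$216K\eta\sqrt M\,\|Q\|+\eta M.$$

For sealed levels this follows from (A.4) and $M_{\ell-1}=2M$. For level zero it follows from Lemma 3(a) and $s\le M_1$. Since $2\sqrt M\|Q\|\le M+\|Q\|^2$, the left side of (A.3) is at most $218K\eta(M+\|Q\|^2)$. But $218K\eta<\tau/2$ by (A.1), which contradicts (A.3). So the run is never aborted. Since $M_L=1$, ledger $L$ stays empty.

*Step 4: accuracy.* The actual run now coincides with the replay of the empty script for level $L$. Apply Lemma 3(b), with $w=4\Lambda$, to each single question of that replay. Each such list has $\|Q\|=|Q|=1$. On $\mathcal E$, apart from an event of probability at most $pTK\exp(-4\Lambda)\le\delta/3$,

$$|\widehat\vartheta_j^{\,L}-\pi_j/\widehat\sigma_j|\le73K\eta\le\tau$$

in every round with $\widehat\sigma_j>0$. At the end of an audit, all $L$ discrepancies are at most $\tau$ in absolute value. Their sum is $\widehat\vartheta_j^{\,L}-\widehat\pi_j/\widehat\sigma_j$. Therefore

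$$|\widehat\pi_j-\pi_j|\le(L+1)\tau\widehat\sigma_j\le\epsilon\widehat\sigma_j.$$

Finally, $\sigma_j^2$ and $\widehat\sigma_j^2$ are the minima of the forms $\Omega$ and $\widehat\Omega_0$ over $e_{g_j}+\mathrm{span}\{e_i:i\in S_j\}$. By (A.5), $|\sigma_j^2-\widehat\sigma_j^2|\le\rho\widehat\sigma_j^2$. If $\widehat\sigma_j=0$, then $\sigma_j=\pi_j=0$ and the report is exact. The three exceptional events have total probability at most $\delta$. □

*Proof of Corollary 1.* Work on the event of Theorem 1. Since $K\ge2$, we have $0.86\,\widehat\sigma_j\le\sigma_j\le1.12\,\widehat\sigma_j$. An admitted proposal has the announced sign and $|\pi_j|>2\epsilon\widehat\sigma_j\ge\epsilon\sigma_j$. A rejected proposal has $|\pi_j|\le4\epsilon\widehat\sigma_j$, so $|\vartheta_j|<5\epsilon$.

By (2), the squared contributions of admitted factors sum to at most $\Omega_{00}\le1$. Fewer than $\epsilon^{-2}$ are therefore admitted, and the size restriction never ends the run. The last claim is the bound for rejected proposals applied to the final benchmark. □

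*Proof of Theorem 2.* Put $a=T^{-1/4}/40$ and $k=\lfloor a^{-2}/144\rfloor$. Draw independent standard normal $\gamma_1,\dots,\gamma_k$ and an independent fair sign $b$. Given these, let $h_{i,t}\sim\mathcal N(\mu_i,1)$ and $\zeta_t\sim\mathcal N(-5a\sqrt k/2,1)$ be independent, where $\mu_i=5a+\gamma_i/\sqrt T$. The library consists of the $h_i$ and

$$g_t=k^{-1/2}\sum_ih_{i,t}+\zeta_t.$$

With probability $1-o(1)$, all $\mu_i$ lie in $[4a,6a]$. The maximal Sharpe ratio is then below one. By (3), $|\vartheta|\ge|\alpha|/4$ whenever $\mathrm{SR}_S\le1$, $|\alpha|\le1$, and $\sigma_\varepsilon^2\le2$. Each $h_i$ thus has $\vartheta\ge a$ given any set of the other $h$'s.

Let $Y_i=\sqrt T(\bar h_i-5a)$, where $\bar h_i$ is the sample mean, and let $d_i=\gamma_i-Y_i/2$. The $d_i$ are i.i.d. $\mathcal N(0,1/2)$. They are jointly Gaussian with the data and uncorrelated with every observation, hence independent of the data.

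Researchers propose the members of $S=\{i:bd_i<0\}$ in increasing order, and then $g$. For fixed $(\gamma,b)$, this strategy is a function of the data. By symmetry of the $d_i$, the sign $b$ is independent of the data and $S$ jointly. No rule can announce the sign $b$ for $g$ with probability above $1/2$.

The alpha of $g$ given $S$ is

$$\alpha=\frac{5a\,(k/2-|S|)}{\sqrt k}+\frac{1}{2\sqrt{kT}}\sum_{i\notin S}Y_i+\frac{b}{\sqrt{kT}}\sum_{i\notin S}|d_i|.$$

The first term has mean zero and standard deviation $2.5a$. Its absolute value is at most $25a$ with probability at least $0.99$. The second term is $O_p(T^{-1/2})=o_p(a)$, since $S$ is independent of $Y$. For the third, $\mathrm E\max(d_i,0)>0.28$ and $\sqrt{k/T}\sim1600a/12$. With probability $1-o(1)$ it therefore has sign $b$ and absolute value between $37a$ and $1/2$.

So with probability at least $0.98$ for large $T$, the economy belongs to the stated class, each proposed $h_i$ has $\vartheta\ge a$, and $g$ has $b\vartheta\ge a$ given $S$. A rule with resolution $a$ at level $1/4$ would admit all of $S$ and then announce $b$ with probability at least $0.73$. This is a contradiction. □

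*Proof of Proposition 1.* Let $k=\lfloor T/(16\bar t^{\,3})\rfloor$, which tends to infinity, and $\mu=\bar t/\sqrt T$. Write time series as vectors in $\mathbb R^T$, with $\iota$ the vector of ones. Test $h_j=\mu\iota+\varepsilon_j$ for $j=1,\dots,k$, and then $g=k^{-1/2}\sum_jh_j+\zeta$. Here the $\varepsilon_j$ and $\zeta$ are independent standard Gaussian vectors. The squared maximal Sharpe ratio is $k\mu^2<1$.

Let $\mathbb M_S$ annihilate the series in $S$. Put $R_j=\|\mathbb M_{S_j}\iota\|$, $q_j=\mathbb M_{S_j}\iota/R_j$, and $\xi_j=q_j^\intercal\varepsilon_j$. The t-statistic of $h_j$ is $(\mu R_j+\xi_j)/\widehat s_j$, where $\widehat s_j$ is the residual standard error. The variable $\xi_j$ is standard normal given the earlier series and $\widehat s_j$.

Let $\widehat{\mathrm{SR}}$ be the sample maximal Sharpe ratio of all $k$ factors, so that $T\ge R_j^2\ge T/(1+\widehat{\mathrm{SR}}^2)$. Since $k/T\le1/128$, their sample covariance matrix has smallest eigenvalue at least $1/2$ with probability $1-o(1)$. Their vector of sample means has squared norm at most $2k\mu^2$ with probability $1-o(1)$. These two bounds give $\widehat{\mathrm{SR}}^2\le1/(4\bar t)$. Together with chi-squared tail bounds, this shows that the events

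$$A_j=\big\{\bar t-\tfrac18\le\mu R_j\le\bar t,\ \ \bar t\,|\widehat s_j-1|\le\tfrac12\big\}$$

hold simultaneously with probability $1-o(1)$.

On $A_j$, rejection means that $\xi_j$ lies in an interval with lower endpoint below $-3$ and upper endpoint in $[-1,1]$. The conditional mean of $\xi_j\mathbf 1\{j\text{ rejected}\}$ is then at most $\varphi(3)-\varphi(1)<-0.2$, where $\varphi$ is the normal density. Also, $1\le\sqrt T/R_j\le16/15$ on $A_j$. Let $S$ be the benchmark used for $g$. Chebyshev's inequality for martingales gives

$$\sum_{j\notin S}\xi_j/R_j\le-0.1\,k/\sqrt T\quad\text{with probability }1-o(1).$$

The OLS intercept weights $\omega=\mathbb M_S\iota/\|\mathbb M_S\iota\|^2$ satisfy $\omega^\intercal q_j=1/R_j$. With $\varepsilon_j^\perp=\varepsilon_j-\xi_jq_j$,

$$\widehat\alpha_{\mathrm{OLS}}-\alpha=k^{-1/2}\sum_{j\notin S}\frac{\xi_j}{R_j}+\omega^\intercal\Big(k^{-1/2}\sum_{j\notin S}\varepsilon_j^\perp+\zeta\Big).$$

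Reverse the signs of $\zeta$ and of $\varepsilon_j^\perp$ for every rejected $j$. This preserves each $\xi_j$ and $\widehat s_j$, hence the first $k$ verdicts and the admitted series. It also preserves the joint law, since at each step it reflects a Gaussian vector on a reflection-invariant event. It fixes the first term above and negates the second. The error is therefore at most $-0.1\sqrt{k/T}\le-\bar t^{\,-3/2}/50$ with probability at least $1/2-o(1)$. □

*Proof of Proposition 2.* We use Bernstein's inequality in the following form (Vershynin (2018), Sections 2.7–2.8). Let $X,Y$ be affine combinations as in the proposition, and let $Z$ be the centered average of $N$ independent copies of $XY$. Then

$$\|Z\|_w\lesssim\kappa_0^2\|X\|_2\|Y\|_2\big(\sqrt{w/N}+w/N\big).$$

Taking $X=Y=x^\intercal f_t$ proves (a).

For (b), let $X=x^\intercal f_t$ with $x$ in a small space. Since $\|W^{1/2}\mathrm Er_t\|\le1$, we have $\Omega_{00}\le1$, and the identification condition gives

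$$\|X\|_2\le|x_0|+\phi^{-1/2}\big(\|W^{1/2}Cx\|+|x_0|\big).$$

Hence $\mathrm EX^2\le10\|x\|_\Omega^2/\phi$. It suffices to prove the bound $\lesssim\kappa_0^4\sqrt{w/T_0}$ when $\mathrm EX^2=1$.

In that case $c=W^{1/2}Cx$ has norm at most one. Write $W^{1/2}\widehat C_ix=c+\xi_i$. For fixed $a$, Bernstein's inequality gives

$$\|a^\intercal\xi_i\|_w\lesssim\kappa_0^2\sqrt{w/T_0}\,(a^\intercal\Sigma_Wa)^{1/2}.$$

Now take $a$ to be an independent standard Gaussian vector. The left side is at least an absolute multiple of $\sqrt w$ times the $L^w$ norm of $\|\xi_i\|$. By Gaussian concentration, $(a^\intercal\Sigma_Wa)^{1/2}$ has $L^w$ norm $\lesssim\sqrt{\mathrm{Tr}\,\Sigma_W}+\sqrt w\lesssim\sqrt{T_0}$. So $\|\xi_i\|$ has $L^w$ norm $\lesssim\kappa_0^2$. Finally,

$$2x^\intercal(\widehat\Omega-\Omega)x=c^\intercal\xi_2+(c+\xi_2)^\intercal\xi_1.$$

Apply the bound for fixed $a$ to both terms, conditioning on $\xi_2$ in the second. □

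### A.4 Proof of Lemmas

**Lemma 1.** *Let $\mathcal E$ be the event that $|x^\intercal(\widehat\Omega-\Omega)x|\le(\rho/4)\|x\|_\Omega^2$ for every block estimate $\widehat\Omega$ and every $x$ in every small space. Then $\mathrm P(\mathcal E)\ge1-\delta/3$. On $\mathcal E$, for all such $x$,*

$$\|x\|_\Omega^2\le2x^\intercal\widehat\Omega_0x,\qquad |x^\intercal(\widehat\Omega_0-\Omega')x|\le\rho\,x^\intercal\widehat\Omega_0x, \tag{A.5}$$

*where $\Omega'$ is $\Omega$ or any sealed estimate.*

*Proof.* The unit $\Omega$-sphere of a small space has a $1/4$-net with at most $9^{3s+1}$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. There are at most $(p+1)^{3s}$ small spaces and $T$ blocks, giving at most $\exp(8s\Lambda)$ combinations of space, point, and block.

Take $w=9s\Lambda$. By Assumption A.1 and Markov's inequality, each deviation exceeds $3\kappa\sqrt{w/T_0}=\rho/8$ with probability at most $\exp(-w)$. The union bound is $\exp(-s\Lambda)\le\delta/3$. The triangle inequality then gives (A.5). □

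The next lemma handles the movement of the benchmark. Let $\mathcal D$ be the dyadic subintervals of $\{0,\dots,2^{K-1}-1\}$, which come in $K$ lengths. For $I\in\mathcal D$, let $I^-$ be its smallest element and $I'$ its parent. For sequences $x=(x_a)$ and $y=(y_a)$ in a Hilbert space, define

$$\Delta_Ix=x_{I^-}-x_{(I')^-},\qquad \Sigma_Iy=\sum_{a\in I}y_a,$$

with $\Delta_Ix=x_0$ when $I$ is the root. Put

$$\|x\|_\Delta^2=\sum_{I\in\mathcal D}\|\Delta_Ix\|^2,\qquad \|y\|_\Sigma^2=\sum_{I\in\mathcal D}\|\Sigma_Iy\|^2.$$

Since $x_a=\sum_{I\ni a}\Delta_Ix$, every bilinear form $B$ satisfies

$$\sum_aB(x_a,y_a)=\sum_{I\in\mathcal D}B(\Delta_Ix,\Sigma_Iy). \tag{A.6}$$

**Lemma 2.** *Let $\Pi_a$ be orthogonal projections with increasing ranges, and write $\Pi x=(\Pi_ax_a)$. Then $\|\Pi x\|_\Delta\le K\|x\|_\Delta$ and $\|\Pi y\|_\Sigma\le K\|y\|_\Sigma$.*

*Proof.* For non-root intervals $I$ of a fixed length, the operators $\Delta_I\Pi$ are projections with mutually orthogonal ranges. Indeed, they vanish for left children, and for right children they are increments of $\Pi$ inside disjoint parents.

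Define an operator on arrays $\xi=(\xi_I)_{I\in\mathcal D}$ by

$$(\mathcal T\xi)_I=\Pi_{I^-}\xi_I+\sum_{J\supsetneq I}(\Delta_I\Pi)\xi_J.$$

There are at most $K$ terms on the right. By Cauchy–Schwarz and the orthogonality just noted,

$$\|\mathcal T\xi\|^2\le K\sum_J\Big(\|\xi_J\|^2+\sum_{I\subsetneq J}\|(\Delta_I\Pi)\xi_J\|^2\Big)\le K^2\|\xi\|^2.$$

Because $x_{(I')^-}=\sum_{J\supsetneq I}\Delta_Jx$, the operator $\mathcal T$ maps $(\Delta_Ix)_I$ to $(\Delta_I(\Pi x))_I$. This gives the first bound. Also,

$$\Sigma_J(\Pi y)=\Pi_{J^-}\Sigma_Jy+\sum_{I\subsetneq J}(\Delta_I\Pi)\Sigma_Iy,$$

so the adjoint of $\mathcal T$ maps $(\Sigma_Iy)_I$ to $(\Sigma_I(\Pi y))_I$. This gives the second. □

**Lemma 3.** *(a) On $\mathcal E$, every list satisfies $\|Q\|^2\ge0$ and $|D_0(Q)|\le3\rho K\|Q\|$.*

*(b) Let $\ell\ge1$ and $2\le w\le T_0$. If a list $Q$ is determined by the researchers' randomness and the blocks outside level $\ell$, then*

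$$\mathrm P\Big(\mathcal E\ \text{and}\ |D_\ell(Q)|>36\kappa K\sqrt{w/T_0}\,\|Q\|+\eta|Q|\Big)\le K\exp(-w).$$

*Proof.* All candidates and benchmarks of $Q$ lie in one small space. Give it the inner product $\langle x,y\rangle=x^\intercal\widehat\Omega_0y$, with norm $\|\cdot\|$. This is legitimate whenever the public block satisfies its part of $\mathcal E$, which we may assume. Define self-adjoint operators by

$$\langle\Gamma x,y\rangle=x^\intercal(\widehat\Omega_0-\Omega)y,\qquad \langle\Gamma_qx,y\rangle=x^\intercal(\widehat\Omega_0-\widehat\Omega_{\ell q})y.$$

On $\mathcal E$ their norms are at most $\rho$, by (A.5).

*One question.* Fix $(g,S)$, drop the round index, and let $\Pi$ be the orthogonal projection on $\mathrm{span}\{e_i:i\in S\}$. On the small space, $G\widehat\Omega_0=\Pi$ and $G\widehat\Omega_{\ell q}=\Pi(\mathbb I-\Gamma_q)$. In particular, $\widehat m=(\mathbb I-\Pi)e_0$ and $\Pi u=0$.

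The population residual $m=m_S$ satisfies $(\mathbb I-\Pi)m=\widehat m$ and $\Pi(\mathbb I-\Gamma)m=0$. Let $m^0=\widehat m$ and $m^q=(\mathbb I-G\widehat\Omega_{\ell q})m^{q-1}$ be the partial products in (5). These also satisfy $(\mathbb I-\Pi)m^q=\widehat m$. Hence

$$m=\widehat m+\Pi\Gamma m,\qquad m^q=\widehat m+\Pi\Gamma_qm^{q-1}. \tag{A.7}$$

We have $\pi/\widehat\sigma=\langle(\mathbb I-\Gamma)m,u\rangle$ and $\langle m,u\rangle=\langle m^q,u\rangle=\widehat\vartheta^{\,0}$. Therefore

$$\widehat\vartheta^{\,0}-\pi/\widehat\sigma=\langle\Gamma m,u\rangle,\qquad \widehat\vartheta^{\,\ell}-\pi/\widehat\sigma=\langle\Gamma m-\Gamma_Km^{K-1},u\rangle. \tag{A.8}$$

Put $b^0=\Gamma m$ and $b^q=\Gamma m-\Gamma_qm^{q-1}$. By (A.7), $m-m^q=\Pi b^q$, so

$$b^q=(\Gamma-\Gamma_q)m^{q-1}+\Gamma\Pi b^{q-1}.$$

Iterating this in (A.8) yields the exact expansion

$$\widehat\vartheta^{\,\ell}-\pi/\widehat\sigma=\sum_{q=1}^K(m^{q-1})^\intercal(\widehat\Omega_{\ell q}-\Omega)(\Pi\Gamma)^{K-q}u+\langle\Gamma m,(\Pi\Gamma)^Ku\rangle. \tag{A.9}$$

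On $\mathcal E$ we have $\|m\|\le2\|m\|_\Omega\le2$ and $\|u\|=1$. The last term is thus at most $2\rho^{K+1}\le\eta$ in absolute value.

*The whole list.* For $0\le a<2^{K-1}$, let $S^{(a)}$ be the largest benchmark of $Q$ with at most $a$ members, or the empty set if there is none. These sets increase with $a$, and $S^{(|S_i|)}=S_i$. From now on, $\Pi$, $\widehat m$, $m$, and $m^q$ denote the corresponding sequences indexed by $a$. The operators $\Gamma$ and $\Gamma_q$ act on sequences term by term.

Let $y_a=\sum_{i:|S_i|=a}\varsigma_iu_i$ and $y^k=(\Pi\Gamma)^ky$. The definition (6) gives

$$\|y\|_\Sigma^2=K\|Q\|^2.$$

The increments $(\Delta_I\Pi)e_0$ of each length are orthogonal, so $\|\widehat m\|_\Delta^2\le K\|e_0\|^2\le2K$. By Lemma 2 and $K\rho\le1/2$, the maps $\Pi\Gamma$ and $\Pi\Gamma_q$ have norm at most $1/2$ in both sequence norms on $\mathcal E$. With (A.7), this gives

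$$\|m\|_\Delta\le3\sqrt K,\qquad \|m^q\|_\Delta\le3\sqrt K,\qquad \|y^k\|_\Sigma\le2^{-k}\sqrt K\,\|Q\|\qquad\text{on }\mathcal E. \tag{A.10}$$

By (A.8), (A.6), and Cauchy–Schwarz,

$$|D_0(Q)|=\Big|\sum_a\langle\Gamma m_a,y_a\rangle\Big|\le\rho\|m\|_\Delta\|y\|_\Sigma\le3\rho K\|Q\|.$$

This proves (a).

For (b), sum (A.9) over the list and use (A.6). On $\mathcal E$,

$$|D_\ell(Q)|\le\sum_{q=1}^K|Z_q|+\eta|Q|,\qquad Z_q=\sum_{I\in\mathcal D}(\Delta_Im^{q-1})^\intercal(\widehat\Omega_{\ell q}-\Omega)\,\Sigma_Iy^{K-q}.$$

Condition on everything outside level $\ell$ and on its first $q-1$ blocks. This fixes $m^{q-1}$. It also fixes $y^{K-q}$, which involves only $Q$, $\widehat\Omega_0$, and $\Omega$. Block $q$ is independent of the conditioning. By (A.2), Minkowski's inequality, and the first bound in (A.5), the conditional $L^w$ norm of $Z_q$ is at most

$$2\kappa\sqrt{w/T_0}\,\|m^{q-1}\|_\Delta\|y^{K-q}\|_\Sigma.$$

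By Markov's inequality, $|Z_q|$ exceeds three times this quantity with probability at most $\exp(-w)$. Outside these $K$ events and on $\mathcal E$, (A.10) gives

$$|Z_q|\le18\kappa K\sqrt{w/T_0}\;2^{-(K-q)}\|Q\|.$$

Summing over $q$ proves (b). □
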